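# Federated Zeroth-Order Optimization with Polylogarithmic Communication using Prior-Simulated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated *zeroth-order optimization* (ZOO), several clients minimize the average of private functions that they can only evaluate with noise. For local functions drawn from a Gaussian process, Shu, Lin, Dai and Low gave a non-convex guarantee of $O(1/\epsilon)$ rounds with messages of length $O(1/\epsilon^2)$. That guarantee (a) assumes a geometric decay of posterior variance that cannot occur under noise, and (b) needs communication polynomial in $1/\epsilon$. We remove the assumption and improve the dependence on $\epsilon$ exponentially. We split the objective into independent layers, and show that the server can rehearse the search at fine layers on surrogates sampled from the prior. The resulting algorithm, *federated ZOO using prior-simulated surrogates* (FZooP), finds an $\epsilon$-stationary point in $\mathrm{poly}(d,\log(1/\epsilon))$ rounds. Each client uploads one number per round and makes $\mathrm{poly}(d,1/\epsilon)$ queries. The result needs no convexity, no heterogeneity bound and no Lipschitz gradient. It covers the squared exponential kernel and every Matérn kernel with $\nu>1$.

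## 1 Introduction

Federated ZOO arises when clients must optimize a common objective but can neither differentiate nor share their local functions [2]. Its main cost is often communication. Shu et al. [1] model each of the $N$ local functions as a sample of a *Gaussian process* (GP). Their algorithm FZooS exchanges $M$ random-feature weights in each of $R$ rounds, and their main theorem bounds $R$ and $M$ for strongly convex, convex and non-convex objectives.

For general non-convex objectives, the guarantees known to us with polynomial dependence on the dimension $d$ all take a power of $1/\epsilon$ rounds. This includes recent federated methods [3, 4] and analyses of GP-based descent [5, 6]. In the worst case, a power of $1/\epsilon$ queries is unavoidable even in the plane [7].

We show that the GP model allows communication that is polynomial in $d$ and in $\log(1/\epsilon)$ at the same time. The table shows the dependence of [1] on $\epsilon$, and for $M$ also on $N$ and the heterogeneity $G$.

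| | Rounds $R$ | Upload per client and round |
|---|---|---|
| [1], strongly convex | $O(\log(1/\epsilon))$ | $O(NG/\epsilon^2)$ |
| [1], convex | $O(1/\epsilon)$ | $O(NG/\epsilon^4)$ |
| [1], non-convex | $O(1/\epsilon)$ | $O(NG/\epsilon^2)$ |
| Theorem 2, all three cases | $\mathrm{poly}(d,\log(1/\epsilon))$ | $1$ |

The advance lies in the non-convex case, since cutting-plane methods already give logarithmic rates for convex problems. Our result holds even for sample paths with no Hessian, where there is no strongly convex neighborhood in which to finish the search. It concerns communication and queries. The server's computation is unrestricted, and the exponents are large.

We first identify the obstacles (Sec. 3) and then construct FZooP (Sec. 4). We next bound the disparity between a search on the true function and a search on its surrogate, and deduce convergence (Sec. 5). Related work and all proofs are in the appendices.

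## 2 Problem Setup and Notations

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be compact and convex, for example $[0,1]^d$ as in [1]. The problem is
$$\min_{x\in\mathcal X}F(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x),$$
where the $f_i$ are independent samples of a known prior $\mathcal{GP}(\mu,k)$ on $\mathbb R^d$. A query by client $i$ returns $y_i(x)=f_i(x)+\zeta$, with fresh noise $\zeta\sim\mathcal N(0,\sigma^2)$. As with Gaussian finite differences, query points may lie outside $\mathcal X$.

Normalize $k(x,x)=1$ and write $k(x,x')=\int\exp(\mathrm i\langle\omega,x-x'\rangle)\,S(d\omega)$. We make two assumptions.

**(A1)** The spectral measure $S$ has a density that is a non-increasing function of $\|\omega\|$.

**(A2)** For some $\gamma\in(0,1]$ and $B\ge3$, the set $\mathcal X$ lies in a ball of radius $B$, and
$$\int\|\omega\|^{2+2\gamma}dS\le B^{2+2\gamma},\qquad S(\|\omega\|\le1/B)\le\tfrac14,\qquad \|\nabla\mu(x)-\nabla\mu(y)\|\le B\|x-y\|^\gamma\ \text{ on }\mathcal X .$$

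The squared exponential, rational quadratic and Matérn kernels with $\nu>1$ all qualify. For fixed hyperparameters and constant mean on the unit cube, $B=O(\sqrt d)$. Unequal length scales are handled by a linear change of variables.

The $\beta$-smoothness assumed in [1] implies (A2) with $\gamma=1$ and some $B$. Indeed, if $\nabla F$ is $\beta$-Lipschitz on the cube with positive probability, its Gaussian difference quotients have bounded means and variances, and Fatou's lemma gives $\int\|\omega\|^4dS<\infty$. The same argument shows that Matérn samples with $1<\nu\le2$ are almost surely not $\beta$-smooth.

Since $\nabla F$ may have no zero in $\mathcal X$, we measure stationarity by
$$\operatorname{gap}(x)\triangleq\max_{y\in\mathcal X}\langle\nabla F(x),x-y\rangle .$$

A function is *real entire* if it is entire on $\mathbb C^d$ and real on $\mathbb R^d$. For such a function $H$, let $\|H\|_{x,r}\triangleq\sup\{|H(z)|:z\in\mathbb C^d,\|z-x\|\le r\}$. Let $\mathsf T_xH$ be its Taylor polynomial at $x$ of degree less than $p\triangleq160$. We write $\mathbb B(x,r)$ for the closed real ball and $\mathrm{TV}$ for total variation distance. The letters $C,c$ denote positive absolute constants. Ties are broken by a fixed measurable rule.

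## 3 Framework and Challenges for Federated ZOO

### 3.1 Optimization Framework

In each round the server broadcasts a message, every client queries its own function, and every client uploads a reply. In FZooS the reply contains an iterate and $M$ feature weights. In FZooP the broadcast has $O(d)$ numbers and the reply is a single sample average.

### 3.2 Existing Challenges

**Challenge of Noise.** Let $\rho_i$ be the supremum, over all points and all steps, of the ratio between successive norms of the posterior covariance of $\nabla f_i$. Theorem 2 of [1] assumes $\rho\triangleq\frac1N\sum_i\rho_i<1$. No choice of queries achieves this (proof in Appx. C.1).

**Proposition 1.** *If $\sigma>0$ and the prior covariance of $\nabla f_i(x)$ is nonzero, then $\rho=1$.*

**Challenge of Localization.** To gain a digit of accuracy at bounded cost, an algorithm must commit to ever smaller neighborhoods. A small gradient does not justify such a commitment, because a more accurate search may find a shallow valley leading far away. Ruling this out on a grid costs $\exp(\Omega(d))$, and a rough function has no Hessian to inspect.

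One could test a neighborhood by running the whole finer search and checking whether it leaves. But if every scale needs several tests, the cost grows exponentially in the number of scales. FZooP performs exactly these tests, and runs all but a bounded number of their levels without the clients.

## 4 FZooP Algorithm

Given $\epsilon,\delta\in(0,1)$ and a large absolute constant $C_0$, set
$$\Gamma\triangleq\frac{d\ln(B/\epsilon)}{\gamma\delta},\qquad K\triangleq\lceil\Gamma^{C_0}\rceil,\qquad J\triangleq\Big\lceil\frac{1+\log_K(B/\epsilon)}\gamma\Big\rceil,$$
$$T\triangleq K^{13},\qquad a_j\triangleq K^{-12j},\qquad\Delta_j\triangleq Ka_j,\qquad q\triangleq\lceil\log_2(100/a_J^2)\rceil .$$

We write $u\lesssim v$ if $u\le(\Gamma\ln K)^Cv$ with $C$ independent of $C_0$. Thus $d^p,J,q,1/\delta\lesssim1$. We take $C_0$ so large that each of the finitely many factors hidden in this way is at most $K^{1/4}$.

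### 4.1 Layered Decomposition of the Global Function

Write $\sqrt NF=\Phi_0+X$, where $\Phi_0\triangleq\sqrt N\mu$ and $X\sim\mathcal{GP}(0,k)$. Consider the low-pass filters
$$\chi_\lambda(\omega)\triangleq1-\big(1-\exp(-\|\omega\|^2/2\lambda^2)\big)^q ,$$
which are continuous and increasing in $\lambda$. Choose $\lambda_0<\dots<\lambda_J$ so that $\int(1-\chi_{\lambda_l})\,dS$ equals $1/2$ for $l=0$ and $a_l^2$ for $l\ge1$. Define the bands
$$b_0\triangleq\chi_{\lambda_1},\qquad b_l\triangleq\chi_{\lambda_{l+1}}-\chi_{\lambda_l}\quad(1\le l<J).$$
Each layer receives most of one band and a small share of all coarser bands. With $c_n\triangleq K^{-20n-4}$ for $n\ge1$ and $c_0\triangleq1-\sum_{n\ge1}c_n$, put
$$m_j\triangleq\sum_{l\le j}c_{j-l}b_l\quad(0\le j<J),\qquad m_J\triangleq1-\sum_{j<J}m_j\ge0 .$$

Each $m_j$ is a finite combination of the functions $\exp(-u^2\|\omega\|^2/2)$ with $u\ge0$. Let $m_j[X]$ be the same combination of the convolutions of $X$ with $\mathcal N(0,u^2I)$. The server samples independent centered stationary Gaussian fields $W_0,\dots,W_J$ with spectral measures $m_jS$. The *layers* are
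$$Z_j\triangleq m_j[X]+W_j-m_j[W_0+\dots+W_J].\tag{1}$$

They sum to $X$. The cross-spectrum of $Z_j$ and $Z_l$ is $(m_jm_l+\mathbb 1_{j=l}m_j-2m_jm_l+m_jm_l)S$. Hence the layers are independent, and $Z_j$ has spectral measure $m_jS$. For $j<J$ this measure has Gaussian tails, so $Z_j$ is real entire. Put $\Phi_j\triangleq\Phi_0+Z_0+\dots+Z_{j-1}$.

### 4.2 Probes for Localization

Define the escape radii $r_j$ and the final radius $h$ by
$$r_0\triangleq\infty,\qquad r_j\triangleq\min_{l<j}\frac{K^{2(l-j)}}{\lambda_l}\quad(1\le j\le J),\qquad h\triangleq\frac{a_J^{1/(1+\gamma)}}{2BK^2}.$$
The step radii are $s_j\triangleq2r_{j+1}$ for $j<J-1$, and $s_{J-1}\triangleq h$. A level $j\le J-2$ is *rough* if $r_{j+1}\lambda_{j+1}>1/K$. All other levels $j\le J-1$ are *smooth*.

Let $\Phi=\Phi_0+H$ with $H$ real entire. A *level-$j$ read* of $\Phi$ at $x$ returns the function
$$\Phi_0+\mathsf T_xH+\frac{a_j}T\sum_{|\alpha|<p}u_\alpha\Big(\frac{\cdot-x}{s_j}\Big)^\alpha ,$$
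where the $u_\alpha$ are fresh independent uniform variables on $[-1,1]$. The *value read* is the value of this function at $x$. It is within $a_j/T$ of $\Phi(x)$.

A probe tries to leave a neighborhood, or to make a large gain, while one layer is slowly resampled.

> **Algorithm 1: $\mathrm{Probe}_j(\Phi,x)$ for $0\le j<J$.** Its own reads are at level $j$.
>
> 1. Draw independent fields $Z^0,\xi^0,\dots,\xi^{T-1}$ with the law of $Z_j$. Set $Z^{t+1}=\sqrt{1-1/T}\,Z^t+T^{-1/2}\xi^t$, $g_t=\Phi+Z^t$ and $x_0=x$.
> 2. For $t=0,\dots,T-1$:
>    - *Test.* Read $\Phi$ at $x$ and at $x_t$. If $\|x_t-x\|\ge r_j$, or if the value read at $x_t$ is lower by at least $2\Delta_j$, then **escape** and return $x_t$.
>    - *Step, if $j$ is rough.* Let $y_t=\mathrm{Probe}_{j+1}(g_t,x_t)$. Read $g_{t+1}$ at $x_t$ and at $y_t$. Let $x_{t+1}$ be the point with the lower value read.
>    - *Step, if $j$ is smooth.* Read $g_{t+1}$ at $x_t$. Let $x_{t+1}$ minimize the returned function over $\mathcal X\cap\mathbb B(x_t,s_j)$.
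> 3. If there was no escape, return $x$.

For the analysis only, we also define $\mathrm{Probe}_J(\Phi,x)$. It takes a minimizer $y$ of $\Phi$ over $\mathcal X\cap\mathbb B(x,h)$. It escapes and returns $y$ if $\Phi(y)\le\Phi(x)-\Delta_J$, and otherwise returns $x$.

The next procedure places each true layer at a random time of the corresponding chain.

> **Algorithm 2: the reference run.** Let $x^0$ minimize $\mu$ over $\mathcal X$. For stage $j=0,\dots,J-1$:
>
> 1. Draw $t_j$ uniformly from $\{0,\dots,T-1\}$.
> 2. Run $\mathrm{Probe}_j(\Phi_j,x^j)$ for $t_j$ steps, with its chain conditioned on $Z^{t_j}=Z_j$.
> 3. Let $x^{j+1}$ be $x_{t_j}$, or the escape point if the probe escaped earlier.
>
> Output $x^J$.

### 4.3 Prior-Simulated Surrogates for Communication Efficiency

The chain is reversible. So in stage $j$, for $t\le t_j$, the field $Z^t$ equals $(1-1/T)^{(t_j-t)/2}Z_j$ plus a field sampled by the server. Every function used during that stage is therefore a function known to the server plus
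$$H=Z_0+\dots+Z_{j-1}+\kappa Z_j,\qquad\text{with known }\kappa\in[0,1].\tag{2}$$
By (1), the unknown part of $H$ is a filtered version of $X$. The clients estimate its Taylor coefficients by Monte Carlo averages, one coefficient per round (Appx. C.4). This gives the server an estimate $\widehat{\mathsf T}_xH$ of $\mathsf T_xH$.

**FZooP** is Algorithm 2 with two substitutions in stage $j$.

- Each read at levels $j,\dots,j+4$ uses a fresh estimate $\widehat{\mathsf T}_xH$ in place of $\mathsf T_xH$.
- In each call of $\mathrm{Probe}_{j+5}$ at a point $x$, the function $H$ is replaced by a fresh polynomial $\widehat{\mathsf T}_xH$. The server then runs this call, with all its recursive calls, alone.

## 5 Theoretical Analysis

### 5.1 Surrogate Disparity Analysis

We first show that the reference run succeeds (proof in Appx. C.2).

**Proposition 2.** *The output of Algorithm 2 satisfies $\mathbb P(\operatorname{gap}(x^J)>\epsilon)\lesssim1/K$.*

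The reason is that an escape of the finer probe gives the coarser probe a gain with constant probability. The coarser probe has a limited total gain, so at a random time the finer probe rarely escapes.

The second substitution in FZooP needs more care. The error of a Taylor polynomial of fixed degree can be far larger than the precision of the deep recursive calls, so it changes their decisions. However, it barely changes the *law* of the answer (proof in Appx. C.3).

**Theorem 1.** *Let $5\le j<J$, and suppose that levels $j-4$ and $j-2$ are rough. For every $x\in\mathcal X$ and all real entire $H$ and $e$,*
$$\mathrm{TV}\big(\mathrm{Probe}_j(\Phi_0+H,x),\ \mathrm{Probe}_j(\Phi_0+H+e,x)\big)\le\frac{K^{27}}{a_j}\,\|e\|_{x,1/\lambda_{j-3}} .$$

The probe may make about $T^{J-j}$ reads, but this number does not appear in the bound. Each sampled layer absorbs the low-order part of the error, and what remains shrinks faster than the recursion branches.

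### 5.2 Convergence Analysis

**Theorem 2.** *Assume (A1) and (A2). For all $\epsilon,\delta\in(0,1)$, FZooP uses*
$$R\le\Big(\frac{d\ln(B/\epsilon)}{\gamma\delta}\Big)^{C}$$
*rounds. Each client uploads one number per round and makes at most $(1+\sigma^2)(\Gamma B/\epsilon)^{C/\gamma}$ queries in total. With probability at least $1-\delta$ over the functions, the noise and the algorithm, the output $\hat x$ satisfies $\operatorname{gap}(\hat x)\le\epsilon$. On this event:*

*(i) If $F$ is $\alpha$-strongly convex with minimizer $x^*$, then $F(\hat x)-F(x^*)\le\epsilon$ and $\|\hat x-x^*\|^2\le\epsilon/\alpha$.*

*(ii) If $F$ is convex, then $F(\hat x)-\min_{\mathcal X}F\le\epsilon$.*

*(iii) For arbitrary $F$, $\|\hat x-\Pi_{\mathcal X}(\hat x-\nabla F(\hat x))\|^2\le\epsilon$, where $\Pi_{\mathcal X}$ is the Euclidean projection.*

The proof is in Appx. C.5. When the projection is inactive, (iii) is the criterion $\|\nabla F(\hat x)\|^2\le\epsilon$ of [1]. The round bound does not depend on $N$, on the heterogeneity or on the noise level. Length scales and smoothness constants enter it only through $\ln B$. The uploads need little precision: rounding them to $C\log(NB/a_J)$ binary places does not affect the proof.

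## 6 Conclusion and Discussion

Under a GP prior, non-convex federated ZOO can be solved with $\mathrm{poly}(d,\log(1/\epsilon))$ communication per client, including for rough sample paths. The result has two kinds of limitations.

First, it uses a known prior satisfying (A1), independent clients and queries outside $\mathcal X$. The theorem of [1] is stated for general shift-invariant kernels.

Second, FZooP is not a practical method, and we report no experiments. The exponent $C$ is very large, so the bound improves on $1/\epsilon$ only when $\epsilon$ is below a fixed inverse polynomial in $d$. The query count is polynomial but not optimal. The server also simulates large recursion trees and solves non-convex subproblems exactly. Reducing these costs remains open.

## Appendix A Related Work

**Federated and GP-Based Zeroth-Order Optimization.** The non-convex guarantees of [1–4] are polynomial in $1/\epsilon$. FedZeN [8] has fast local convergence for convex problems. For a single agent, [5] analyzes descent on GP sample paths, and [6] analyzes it on functions in a reproducing kernel Hilbert space. Without gradient dominance, both bounds take order $1/\epsilon$ descent steps. For the squared exponential kernel, [6] also proves a variance lower bound of the kind behind Proposition 1.

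**Complexity of Stationary Points.** Worst-case polynomial lower bounds are known for queries in the plane [7] and for parallel rounds in high dimension [9]. They are also known for the communication needed to find a local optimum of a sum on a grid [10]. Cortild and Cartis [11] obtain logarithmic rates after adding a random convex quadratic, under conditions such as convexity or radial monotonicity.

**Techniques.** Lemma C.1 is related to the analysis of leader changes under random-walk perturbations [12] and to the isolation lemma [13]. Theorem 1 is an algorithmic counterpart of the screening effect in kriging [14]. Formula (1) is an instance of Matheron's rule [15], and the clients' estimator is Gaussian smoothing [16]. We use Dudley's bound, Gaussian concentration and the Cameron–Martin theorem in their standard forms [17].

## Appendix B Properties of the Layers

**Filters.** Put $\Lambda_l\triangleq2\sqrt q\,\lambda_l$. Since $\chi_\lambda\le q\exp(-\|\omega\|^2/2\lambda^2)$ and $q\ge7$,
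$$1-\chi_{\lambda_l}\le2^{-q}\ \text{ for }\|\omega\|\le\lambda_l,\qquad\chi_{\lambda_l}\le2^{-q}\exp(-4\|\omega\|/\Lambda_l)\ \text{ for }\|\omega\|\ge\Lambda_l.\tag{3}$$
We have $\int b_l\,dS\le a_l^2$ and $2^{-q}\le a_J^2/100$. Also, $b_l$ dominates $\chi_{\lambda_{l+1}}-\chi_{\lambda_l}$, whose integral is at least $a_l^2/2-a_{l+1}^2$. So (3) gives
$$\int\exp(4\|\omega\|/\Lambda_{l+1})\,b_l\,dS\le Ca_l^2,\qquad\int_{\lambda_l\le\|\omega\|\le\Lambda_{l+1}}b_l\,dS\ge\frac{a_l^2}4.\tag{4}$$

By (3) and (A2), $a_l^2/2\le2^{-q}+(B/\lambda_l)^{2+2\gamma}$ and $1/2\le2^{-q}+S(\|\omega\|\le\Lambda_0)$. Therefore
$$\frac1{2\sqrt qB}\le\lambda_l\le2Ba_l^{-1/(1+\gamma)}.\tag{5}$$

**Radii.** By (5), $h\lambda_l\le K^{-2-6(J-l)}$, so $h\le r_J$. Also $r_{j+1}\le r_j/K^2$, and hence $s_j\le r_j$. These facts and the definition of $r_{j+1}$ give, for all $l\le j$,
$$j\text{ rough}\ \Rightarrow\ \lambda_{j+1}\ge K^{j+1-l}\lambda_l,\qquad\quad j\text{ smooth}\ \Rightarrow\ s_j\lambda_{l+1}\le2K^{l-j-1}.\tag{6}$$

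**Gaussian suprema.** Let $V$ be a centered Gaussian process on a subset of $\mathbb R^{2d}$ of diameter at most $D$. Suppose its standard deviations are at most $u$, and those of its increments are at most $D\|z-z'\|^{\gamma'}$, where $\gamma'\in\{\gamma,1\}$. Dudley's bound and Gaussian concentration give
$$(\mathbb E\sup|V|^2)^{1/2}\le Cu\sqrt{(d/\gamma)\ln(2+D+D/u)}.\tag{7}$$
Taking a maximum over $T+1$ copies adds at most $Cu\sqrt{\ln(T+1)}$. In every use below, (A2) and (5) make the logarithms $\lesssim1$, so the bound is $\lesssim u$.

**Lemma B.1.**

*(a) Let $j\le J$. The expected maximum of $|Z(y)-Z(y')|$, over $T+1$ copies $Z$ of $Z_j$ and over $y,y'\in\mathcal X$ with $\|y-y'\|\le2r_j$, is $\lesssim a_j$.*

*(b) If $j<J$ and $\|y-y'\|\ge r_{j+1}$, then $\operatorname{Var}(Z_j(y)-Z_j(y'))\ge T\Delta_{j+1}^2$.*

*(c) Let $j'\le j<J$. If $r\lambda_{l+1}\le2K^{l-j-1}$ for all $l\le j$, then*
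$$\mathbb E\sup_{x\in\mathcal X}\|Z_{j'}-\mathsf T_xZ_{j'}\|_{x,r}\lesssim K^{-p}a_j .$$

*Proof.* We use the identity $c_na_{j-n}^2=K^{4(n-1)}a_j^2$ for $n\ge1$.

(a) The variance of the increment is at most $4\int\min(1,r_j^2\|\omega\|^2)\,m_j\,dS$. Let $j<J$. The bands $j$ and $j-1$ each contribute at most $a_j^2$ to the integral. For $l=j-n$ with $n\ge2$, we have $r_j\lambda_{l+1}\le K^{-2(n-1)}$. By (4), band $l$ then contributes at most $Cc_na_l^2(r_j\Lambda_{l+1})^2\lesssim a_j^2$.

For $j=J$ the same argument applies, because $m_J\le1-\chi_{\lambda_J}+2\sum_{l<J}c_{J-l}b_l$. Now use (7).

(b) Let $\theta$ be uniform on the unit sphere and let $A^2=\theta_1^2+\theta_2^2$. Averaging $1-\cos(t\theta_1)$ over rotations of the first two coordinates gives $1-\mathsf J_0(tA)\ge cA^2\min(1,t^2)$, where $\mathsf J_0$ is the Bessel function. Hence
$$\mathbb E[1-\cos(t\theta_1)]\ge c\min(1,t^2)/d .$$
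Let $l=j-n$ attain the minimum defining $r_{j+1}$, so that $r_{j+1}\lambda_l=K^{-2(n+1)}$. By isotropy and (4), the variance is
$$\gtrsim c_na_l^2K^{-4(n+1)}\ge K^{-8}a_j^2=K\,T\Delta_{j+1}^2 .$$
The extra factor $K$ absorbs the hidden one.

(c) In law, $Z_{j'}$ is a sum of independent fields $V_l$, $l\le j'$, with spectral measures at most $b_lS$. Consider complex points within distance $1/\Lambda_{l+1}$ of $\mathcal X$. There (4) bounds the standard deviations of $V_l$ and of its directional derivatives by $Ca_l$ and $Ca_l\Lambda_{l+1}$. So (7) gives $\mathbb E\sup_x\|V_l\|_{x,1/\Lambda_{l+1}}\lesssim a_l$.

Since $r\Lambda_{l+1}\le1/2$, Cauchy's estimate on complex lines bounds the expected supremum of the Taylor remainder by
$$\lesssim a_l(r\Lambda_{l+1})^p\lesssim a_jK^{12(j-l)-p(j-l+1)} .$$
Sum over $l$. ∎

## Appendix C Theoretical Analyses

### C.1 Proof of Proposition 1

Take a directional derivative at $x$ with prior variance $s^2>0$. Let $A$ be the kernel matrix of $n$ query points, so $\|A\|\le n$. The covariance between the derivative and the $n$ function values has the form $A^{1/2}w$ with $\|w\|\le s$. The posterior variance is therefore
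$$s^2-w^\top A(A+\sigma^2I)^{-1}w\ge\frac{s^2\sigma^2}{n+\sigma^2}.$$
This excludes decay like $\rho_i^n$ with $\rho_i<1$. Conditioning never increases the covariance, so $\rho_i=1$. ∎

### C.2 Proof of Proposition 2

Call a random input $(\Phi,x)$ *admissible at level $j$* if two conditions hold. First, $\Phi-\Phi_0$ is a sum of $j$ fields whose marginal laws are those of $Z_0,\dots,Z_{j-1}$. Second, the probe's own randomness is independent of $(\Phi,x)$. The point $x\in\mathcal X$ may depend on $\Phi$ arbitrarily.

In $\mathrm{Probe}_j(\Phi,x)$, let $\tau$ be the escape time, with $\tau=T$ if there is no escape. Freeze $x_t$ after time $\tau$. For every $t<T$, define $y_t=\mathrm{Probe}_{j+1}(g_t,x_t)$, using an auxiliary run whenever the algorithm makes no such call. The inputs $(g_t,x_t)$ are admissible at level $j+1$. Let $I_t$ be the event that $t<\tau$ and the probe defining $y_t$ escapes.

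**Lemma C.1.** *Let $j<J$. For an admissible input, the output $y$ of $\mathrm{Probe}_j(\Phi,x)$ satisfies*
$$\text{(a)}\quad\mathbb E(\Phi(y)-\Phi(x))_+\lesssim a_j,\qquad\qquad\text{(b)}\quad\frac1T\sum_{t<T}\mathbb P(I_t)\lesssim\frac1K .$$

*Proof.* We first record three consequences of the definitions.

- We have $\tau\ge1$. For $t<\tau$, $\|x_t-x\|<r_j$ and $\Phi(x_t)\ge\Phi(x)-3\Delta_j$.
- By downward induction on $j$, both $y_t$ and $x_{t+1}$ lie in $\mathbb B(x_t,s_j)$. For $t<\tau$ they therefore lie in $\mathbb B(x,2r_j)$.
- On $I_t$, either $\|y_t-x_t\|\ge r_{j+1}$ or $g_t(y_t)\le g_t(x_t)-\Delta_{j+1}$.

Put $U_t\triangleq(g_{t+1}(x_t)-g_{t+1}(y_t))_+$. For $t<\tau$, the step rule gives
$$g_{t+1}(x_{t+1})\le g_{t+1}(x_t)-U_t+\varepsilon_t,$$
where $\varepsilon_t\ge0$ and $\mathbb E\varepsilon_t\lesssim a_j/T$. At a rough level, take $\varepsilon_t=2a_j/T$. At a smooth level, the set searched contains $x_t$ and $y_t$. Take $\varepsilon_t$ to be twice the largest error of the read on that set, and apply (6) and Lemma B.1(c).

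Define
$$O\triangleq\max_{t\le T}\ \sup_{z\in\mathcal X\cap\mathbb B(x,2r_j)}|Z^t(z)-Z^t(x)|,\qquad M_s\triangleq T^{-1/2}\sum_{t<s\wedge\tau}\big(\xi^t(x_t)-\xi^t(x)\big).$$
Let $\mathcal F_t$ be the history up to and including the computation of $y_t$, before $\xi^t$ is used. Then $\xi^t$ is independent of $\mathcal F_t$, and $M$ is a martingale. Lemma B.1(a) and Doob's inequality show that
$$Y\triangleq2O+\max_s|M_s|+\sum_{t<\tau}\varepsilon_t\quad\text{satisfies}\quad\mathbb EY\lesssim a_j .$$

We have $g_{t+1}-g_t=-\vartheta Z^t+T^{-1/2}\xi^t$, with $\vartheta\triangleq1-\sqrt{1-1/T}\le1/T$. So for $t<\tau$, the quantity $g_t(x_t)-g_t(x)$ increases in one step by at most $-U_t+\varepsilon_t+O/T+M_{t+1}-M_t$. Summing and removing the term $Z^s$ gives
$$\Phi(x_s)-\Phi(x)+\sum_{t<s}U_t\le Y\qquad\text{for all }s\le\tau.\tag{8}$$
Taking $s=\tau$ proves (a). The bound in (a) is trivial at level $J$.

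For (b), take $s=\tau-1$ in (8) and cap the last term:
$$\sum_{t<\tau}\min(U_t,\Delta_j)\le Y+4\Delta_j.\tag{9}$$
Let $A_t\triangleq g_t(x_t)-g_t(y_t)$ and $D_t\triangleq T^{-1/2}(\xi^t(x_t)-\xi^t(y_t))$. For $t<\tau$ we have $U_t\ge A_t+D_t-2O/T$. Hence
$$\min(U_t,\Delta_j)\ge\Delta_{j+1}\mathbb 1\{(A_t)_++D_t\ge\Delta_{j+1}\}-(A_t)_--2O/T.\tag{10}$$

Given $\mathcal F_t$, the variable $D_t$ is a centered Gaussian. On $I_t$, either $A_t\ge\Delta_{j+1}$, or $D_t$ has standard deviation at least $\Delta_{j+1}$ by Lemma B.1(b). In both cases the indicator in (10) has conditional mean at least $1/7$. Part (a) at level $j+1$ gives $\mathbb E(A_t)_-\lesssim a_{j+1}$. Thus (9) and (10) yield
$$\Delta_{j+1}\sum_{t<T}\mathbb P(I_t)\lesssim\Delta_j+Ta_{j+1}=\frac{2T\Delta_{j+1}}K.\qquad∎$$

*Proof of Proposition 2.* In Algorithm 2, $Z_j$ is independent of $t_j$ and of all earlier stages, and it has the stationary law of the chain. So the chain of stage $j$, extended to time $T$, has the law prescribed in Algorithm 1. It is independent of $t_j$ and of the earlier stages.

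Let $E_j$ be the event that this extended run escapes. Let $E_J$ be the event that $\mathrm{Probe}_J(\Phi_J,x^J)$ escapes. Since $r_0=\infty$ and $x^0$ minimizes $\Phi_0$, we have $\mathbb P(E_0)=0$. Outside $E_j$ we have $t_j<\tau$ and $(\Phi_{j+1},x^{j+1})=(g_{t_j},x_{t_j})$. Therefore
$$\mathbb P(E_{j+1})\le\mathbb P(E_j)+\frac1T\sum_{t<T}\mathbb P(I_t).$$
Lemma C.1(b) gives $\mathbb P(E_J)\lesssim J/K\lesssim1/K$.

By (A2), the increments of each partial derivative of $X$ over distance $t$ have standard deviation at most $2B^2t^\gamma$. Apply (7), Lemma B.1(a) and Markov's inequality. Outside an event of probability $\lesssim1/K$, all $y,y'\in\mathcal X$ with $\|y-y'\|\le h$ satisfy
$$|Z_J(y)-Z_J(y')|\le\Delta_J,\qquad\|\nabla F(y)-\nabla F(y')\|\le KB^2h^\gamma .$$

Suppose also that $E_J$ does not occur. Since $\sqrt NF=\Phi_J+Z_J$, we get $F\ge F(x^J)-2\Delta_J$ on $\mathcal X\cap\mathbb B(x^J,h)$. For any $y\in\mathcal X$, this set contains $x^J+\frac h{2B}(y-x^J)$. Expanding $F$ to first order around $x^J$ gives
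$$\operatorname{gap}(x^J)\le2B\Big(\frac{2\Delta_J}h+KB^2h^\gamma\Big)\le10B^3K^3a_J^{\gamma/(1+\gamma)}\le10B^3K^{3-6\gamma J}\le\epsilon.\qquad∎$$

### C.3 Proof of Theorem 1

Adding a real entire $e$ to the function shifts the coefficients of a read. By Cauchy's estimate and the uniform noise, a level-$j$ read at $z$ changes by
$$\mathrm{TV}\lesssim T\|e\|_{z,s_j}/a_j.\tag{11}$$

We also use the Cameron–Martin theorem. For a stationary Gaussian field with spectral measure $\Sigma$, a real function $\psi(z)=\int f(\omega)\exp(\mathrm i\langle\omega,z\rangle)\,d\Sigma$ has Cameron–Martin norm $\|f\|_{L^2(\Sigma)}$. Shifting a Gaussian measure by a vector of norm $u$ changes it by at most $u/2$ in total variation. Write $\|\cdot\|_{(j)}$ for this norm when $\Sigma=m_jS$.

**Lemma C.2.** *In the setting of Theorem 1, let $\theta\triangleq\|e\|_{x,1/\lambda_{j-3}}$. There is a real entire $\psi$ with*
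$$\|\psi\|_{(j)}\lesssim K^7\theta/a_j,\qquad\|e-\psi\|_{x,2/\lambda_{j-1}}\lesssim K^{-p}\theta .$$

*Proof.* **A shell of frequencies.** Let $w(v)$ be the density of $S$ at radius $v$ multiplied by $\operatorname{vol}\mathbb B(0,v)$. Under $S$, the radius $\|\omega\|$ has density $d\cdot w(v)/v$. By (5), $\ln(\Lambda_{j-2}/\lambda_{j-3})\lesssim1$. So (4) provides a radius $v\in[\lambda_{j-3},\Lambda_{j-2}]$ with $w(v)\gtrsim a_{j-3}^2$.

Let $\mathcal U$ be Lebesgue measure on the shell $\{v/2\le\|\omega\|\le v\}$, divided by $\operatorname{vol}\mathbb B(0,v)$. By (A1), $S\ge w(v)\,\mathcal U$. Levels $j-4$ and $j-2$ are rough, so (6) gives $\Lambda_{j-4}\le v/2$ and $v\le\lambda_{j-1}/2$. By (3), on the shell,
$$m_j\ge c_4(\chi_{\lambda_{j-1}}-\chi_{\lambda_{j-4}})\ge c_4/2 .$$
Since $c_4a_{j-3}^2=K^{-12}a_j^2$, we obtain
$$m_jS\ge K^{-14}a_j^2\,\mathcal U.\tag{12}$$

**Polynomials on the shell.** Rescale space so that $v=1$. We claim that every coefficient of a polynomial $P$ of degree less than $p$ is $\lesssim\|P\|_{L^2(\mathcal U)}$ in absolute value.

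On a sphere centered at $0$, these polynomials form a rotation-invariant space of dimension at most $(d+1)^p$. Its reproducing kernel is constant on the diagonal. So the maximum of $|P|^2$ on the sphere is at most $(d+1)^p$ times its mean.

On $[1-\frac1{2d},1]$ the radial density $d\,t^{d-1}$ of $\mathcal U$ is at least $1$. Hence, for every unit vector $u$,
$$\int_{1-1/(2d)}^1|P(tu)|^2dt\le(d+1)^p\|P\|_{L^2(\mathcal U)}^2 .$$
Extrapolating the univariate polynomial $t\mapsto P(tu)$ to $[0,1]$ costs a factor at most $Cd^p$. Thus $|P|\lesssim\|P\|_{L^2(\mathcal U)}$ on the unit ball.

Each monomial involves fewer than $p$ variables. Set the other variables to zero and use the equivalence of norms in bounded dimension. This proves the claim.

**Matching the Taylor polynomial.** In the rescaled space $\|e\|_{x,1}\le\theta$, so $|\partial^\alpha e(x)|\lesssim\theta$ for $|\alpha|<p$. By the claim, the linear functional $(\mathrm i\omega)^\alpha\mapsto\partial^\alpha e(x)$ has norm $\lesssim\theta$ on this subspace of $L^2(\mathcal U)$. Riesz representation gives $f$ with $\|f\|_{L^2(\mathcal U)}\lesssim\theta$ such that
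$$\psi(z)\triangleq\int f(\omega)\exp(\mathrm i\langle\omega,z-x\rangle)\,d\mathcal U\quad\text{satisfies}\quad\mathsf T_x\psi=\mathsf T_xe .$$
Replacing $f(\omega)$ by $(f(\omega)+\overline{f(-\omega)})/2$ makes $\psi$ real entire and preserves both properties.

The bound on $\|\psi\|_{(j)}$ now follows from (12). In the original scale, $\|e-\psi\|_{x,1/v}\lesssim\theta$, and $e-\psi$ vanishes to order $p$ at $x$. By the Schwarz lemma on complex lines, passing to radius $2/\lambda_{j-1}$ gains the factor
$$(2v/\lambda_{j-1})^p\le(4\sqrt q/K)^p\lesssim K^{-p}.\qquad∎$$

*Proof of Theorem 1.* We use downward induction on $j$. Take $\theta$ and $\psi$ from Lemma C.2, and put $\theta'\triangleq\|e-\psi\|_{x,2/\lambda_{j-1}}$.

In the run on $\Phi_0+H+e$, replace every $Z^t$ by $Z^t-\psi$. This shifts $Z^0$ by $-\psi$ and each $\xi^t$ by $-\sqrt T\vartheta\psi$. The total squared norm of the shift is $(1+T^2\vartheta^2)\|\psi\|_{(j)}^2\le2\|\psi\|_{(j)}^2$. The replacement therefore costs $\lesssim K^7\theta/a_j$ in total variation.

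Now couple the modified run with the run on $\Phi_0+H$, using the same sampled fields at levels $j$ and $j+1$. The functions $g_t$ of the two runs differ by $e-\psi$. While the runs agree, couple maximally each read at these two levels and each output of a level-$(j+2)$ probe.

All these operations are centered within $3r_j$ of $x$, and the read radii are at most $r_j\le K^{-2}/\lambda_{j-1}$. So every ball used below lies within distance $2/\lambda_{j-1}\le1/\lambda_{j-3}$ of $x$. There are three sources of disagreement.

- The tests at level $j$ make at most $2T$ reads, with discrepancy $e$. By (11) they cost $\lesssim T^2\theta/a_j=K^{26}\theta/a_j$.
- There are at most $5T^2$ other reads at levels $j$ and $j+1$, with discrepancy $e-\psi$. They cost $\lesssim T^3\theta'/a_{j+1}\lesssim K^{51-p}\theta/a_j$.
- There are at most $T^2$ probes at level $j+2$. They occur only if levels $j$ and $j+1$ are rough. In that case $j+2<J$, and levels $j-2$ and $j$ are rough, so the induction hypothesis applies. They cost at most $T^2K^{27}\theta'/a_{j+2}\lesssim K^{77-p}\theta/a_j$.

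The third source is absent when $j\ge J-2$, which starts the induction. The total is $\lesssim K^{26}\theta/a_j$, with a hidden factor independent of $j$. It is therefore at most $K^{27}\theta/a_j$. ∎

### C.4 Estimation of Taylor Polynomials

**Lemma C.3.** *Let $H$ be as in (2), and let $x\in\mathcal X$ depend arbitrarily on the functions and on the past. Using at most $(d+1)^p$ rounds, with $n=\lceil(1+\sigma^2)(B/a_J)^C\rceil$ queries per client and round, the server obtains a polynomial $\widehat{\mathsf T}_xH$ with*
$$\mathbb E\|\widehat{\mathsf T}_xH-\mathsf T_xH\|_{x,1/\lambda_0}\le K^{-p}a_J .$$

*Proof.* By (1), the unknown part of $H$ is $m[X]$, where $m=m_0+\dots+m_{j-1}+\kappa m_j$. The binomial expansion of the filters gives
$$m=\sum_\ell w_\ell\exp(-u_\ell^2\|\omega\|^2/2),\qquad u_\ell\ge1/\lambda_J,\qquad\|w\|_1\le J2^{q+1}.$$

For each multi-index $|\alpha|<p$, the server broadcasts $(x,\alpha,j,\kappa)$. Client $i$ draws $\ell$ with probability $|w_\ell|/\|w\|_1$ and draws $z\sim\mathcal N(0,I)$. It uploads the average of $n$ independent copies of
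$$\|w\|_1\operatorname{sgn}(w_\ell)\,u_\ell^{-|\alpha|}\,\mathrm{He}_\alpha(z)\,\big(y_i(x+u_\ell z)-\mu(x+u_\ell z)\big),$$
where $\mathrm{He}_\alpha$ is the Hermite polynomial. (If $m=0$, no query is needed.) Differentiating the Gaussian density shows that this is unbiased for $\partial^\alpha m[f_i-\mu](x)$. The server adds the uploads and divides by $\sqrt N$.

Given the functions and the past, the clients' errors are independent and centered. To bound their variances, replace $(f_i-\mu)^2(x+u_\ell z)$ by its supremum over $x\in\mathcal X$. By stationarity and (7), this supremum has expectation $\lesssim1$ for each fixed $\ell$ and $z$. Each derivative therefore has mean squared error
$$\lesssim4^q(1+\lambda_J)^{2p}(1+\sigma^2)/n .$$
By (5), the expected error of the polynomial at radius $1/\lambda_0$ is $\lesssim B^p$ times the square root of this bound. Finally, $2^q$, $1+\lambda_J$ and $K$ are all at most $(B/a_J)^C$, so the stated $n$ suffices. ∎

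### C.5 Proof of Theorem 2

**Cost.** A probe makes at most $4T$ reads and $T$ recursive calls. So stage $j$ makes at most $5T^5$ reads at levels $j,\dots,j+4$, and at most $T^5$ calls at level $j+5$. Each needs one use of Lemma C.3. Hence
$$R\le6JT^5(d+1)^p\le K^{66}\le\Gamma^C .$$
Since $1/a_J\le K^{12}(KB/\epsilon)^{12/\gamma}$, each client makes at most $Rn\le(1+\sigma^2)(\Gamma B/\epsilon)^{C/\gamma}$ queries.

**Coupling with the reference run.** Give FZooP and Algorithm 2 the same functions, layers and times $t_j$. In stage $j$, also give them the same chains at levels $j,\dots,j+4$. While the runs agree, couple maximally each read at these levels and each output at level $j+5$, conditionally on the estimated polynomial.

All read radii are at most $1/\lambda_0$. By (11) and Lemma C.3, a given read causes the first disagreement with probability $\lesssim TK^{-p}$.

A call at level $j+5$ occurs only if levels $j,\dots,j+4$ are rough. So Theorem 1 applies to it, with $e=\widehat{\mathsf T}_xH-H$ and radius $r=1/\lambda_{j+2}$. Since level $j+1$ is rough, (6) gives $r\lambda_{l+1}\le K^{l-j-1}$ for all $l\le j$. Lemma B.1(c), which is uniform in $x$, and Lemma C.3 then give $\mathbb E\|e\|_{x,r}\lesssim K^{-p}a_j$. The call therefore causes the first disagreement with probability
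$$\lesssim K^{27-p}a_j/a_{j+5}=K^{-73}.$$

There are at most $6JK^{65}$ operations in all, so the runs disagree with probability $\lesssim K^{-8}$. By Proposition 2, $\mathbb P(\operatorname{gap}(\hat x)>\epsilon)\lesssim1/K$. This probability is thus at most $K^{-3/4}\le\delta$.

**The three cases.** If $F$ is convex with minimizer $x^*$, then
$$F(\hat x)-F(x^*)\le\langle\nabla F(\hat x),\hat x-x^*\rangle\le\operatorname{gap}(\hat x).$$
If $F$ is $\alpha$-strongly convex, optimality of $x^*$ also gives
$$\alpha\|\hat x-x^*\|^2\le\langle\nabla F(\hat x)-\nabla F(x^*),\hat x-x^*\rangle\le\operatorname{gap}(\hat x).$$
For arbitrary $F$, put $y=\Pi_{\mathcal X}(\hat x-\nabla F(\hat x))$. The projection inequality gives
$$\|\hat x-y\|^2\le\langle\nabla F(\hat x),\hat x-y\rangle\le\operatorname{gap}(\hat x).\qquad∎$$
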